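# A Volume Law for Self-Adaptive Multi-Recombinant Evolution Strategies and the Critical Learning Parameter $1/\sqrt N$

Claude

*Autonomous unpublished manuscript*

*Abstract*—The learning parameter $\tau$ derived by Omeradzic and Beyer for the self-adaptive $(\mu/\mu_I,\lambda)$-ES (Evolution Strategy) on the $N$-dimensional Rastrigin function tends to $1/\sqrt N$ as the multimodality grows. It is shown that this value marks a limit of the algorithm itself. Assume a uniformly random starting point, $\tau^2\ln(N\lambda)\le1$, and any objective function whose level sets have measure zero. Then, up to an explicit error, the ES can shrink the volume containing its parent by a factor $v$ only if its mutation strength shrinks at least by the factor $v^{\tau^2}$. Consequently, for fixed $N\tau^2>1$ and an initial mutation strength of at most $NR_0$, reducing the distance to a target from $R_0$ to $R_0\mathrm e^{-\ell}$, with $\ell\gg\ln N$, takes $\Omega(N\ell/\ln(N\lambda))$ generations. The threshold is sharp. For fixed $N\tau^2<1$, $\ell\le N$, a large polynomial population, and initial mutation strength $NR_0$, the ES takes only $\Theta(\sqrt N\ell)$ generations on the Rastrigin function.

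*Index Terms*—Evolution Strategy, Self-Adaptation, Learning Parameter, Lower Bounds, Rastrigin Function

## I. INTRODUCTION

Evolution Strategies (ES) with large populations can locate the global optimizer of functions with exponentially many local minima [1]. Under self-adaptation ($\sigma$SA), their behavior depends on a learning parameter $\tau$, whose default value $1/\sqrt{2N}$ stems from the sphere model [2], [3]. Omeradzic and Beyer [4] analyzed a deterministic model of the $(\mu/\mu_I,\lambda)$-$\sigma$SA-ES on the Rastrigin function. They obtained a characteristic $\tau$ which approaches $1/\sqrt N$ from below as the multimodality grows, and they left open what happens on other functions. To leading order, their steady state on the sphere [4, (35)] also contains the factor $1-N\tau^2$. The sphere with large populations is modeled further in [5]. This raises a question. Does the value $1/\sqrt N$ belong to these test functions, or is it a limit on all functions?

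The available rigorous results do not decide this. Linear convergence has been proven for the $(1,\lambda)$-$\sigma$SA-ES on the sphere [6], for other step-size rules on scaling-invariant functions [7], and near local minima [8]. That the step-size rule can limit the benefit of a large population was pointed out in [9]. General lower bounds, valid for broad classes of algorithms, count the possible outcomes of selection. Reducing the distance by a factor $\mathrm e^{-\ell}$ needs of order $N\ell/\ln\binom\lambda\mu$ generations [10], or $N\ell/(V\ln\lambda)$ if the sublevel sets have VC-dimension $V$ [11]. Balls already have $V=N+1$. For $\lambda\ge N$ and a fixed ratio $\mu/\lambda$, these bounds therefore do not grow with $N$.

This paper shows that $1/\sqrt N$ is a limit on every function whose level sets have measure zero. The reason is that self-adaptation measures how strongly selection contracts volume in search space, and it converts a volume factor $v$ into a factor $v^{\tau^2}$ for $\sigma$. Distances scale as $v^{1/N}$, so for $N\tau^2>1$ fast progress makes $\sigma$ fall faster than the distance. For random starts and high target precision, the resulting lower bound is nearly linear in $N$ for all polynomial population sizes. All results concern the stochastic algorithm with finite population.

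The ES is introduced in Sec. II. In Sec. III one quantity is shown to control both the adaptation of $\sigma$ and the contraction of volume. The volume law is derived in Sec. IV. The runtime bounds and their sharpness follow in Sec. V, and Sec. VI concludes. The two longer proofs are given in the appendices.

## II. TEST FUNCTIONS AND EVOLUTION STRATEGY

Let $f:\mathbb R^N\to\mathbb R$ be a Borel function all of whose level sets have Lebesgue measure zero, so that ties have probability zero. This includes every non-constant analytic function, in particular the Rastrigin function

$$f(\mathbf y)=\sum_{i=1}^N\big[y_i^2+A(1-\cos(\alpha y_i))\big],\qquad A\ge0,\ \alpha>0. \tag{1}$$

The ES is that of [4], with truncation ratio $\vartheta=\mu/\lambda$.

**Algorithm 1** One generation $(\mathbf y,\sigma)\to(\mathbf y',\sigma')$ of the $(\mu/\mu_I,\lambda)$-$\sigma$SA-ES

1. For $l=1,\dots,\lambda$, draw independent $\xi_l\sim\mathcal N(0,1)$ and $\mathbf z_l\sim\mathcal N(\mathbf 0,\mathbf I)$.
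2. Set $\tilde\sigma_l=\sigma\mathrm e^{\tau\xi_l}$ and $\mathbf x_l=\mathbf y+\tilde\sigma_l\mathbf z_l$.
3. Select the $\mu$ offspring with the smallest $f(\mathbf x_l)$.
4. Let $\mathbf y'$ and $\sigma'$ be the arithmetic means of the selected $\mathbf x_l$ and $\tilde\sigma_l$.

The state after $g$ generations is $(\mathbf y^{(g)},\sigma^{(g)})$, and $\sigma^{(0)}>0$ is deterministic. Throughout it is assumed that

$$N\ge2,\qquad 1\le\mu<\lambda,\qquad \tau>0,\qquad \tau^2L\le1,\quad\text{where } L:=\ln(N\lambda). \tag{2}$$

In particular $L>1$ and $\tau<1$. For $\tau^2=c/N$, condition (2) admits populations up to $\mathrm e^{N/c}/N$.

The letter $C$ denotes absolute constants which may change from line to line. They never depend on $f$. The Euclidean norm is $|\cdot|$, and $\|Y\|_p:=(\mathrm E|Y|^p)^{1/p}$.

## III. DEFINITIONS AND PRELIMINARY RESULTS

### A. Local Quantities

Consider one generation with $(\mathbf y,\sigma)$ given. After replacing $f$ by $f(\sigma\,\cdot)$ and $\mathbf y$ by $\mathbf y/\sigma$, one may assume $\sigma=1$. With $r:=\mathrm e^{\tau\xi}$, an offspring $\omega=(\mathbf x,\xi)$ has $\mathbf x=\mathbf y+r\mathbf z$ and the density

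$$p_{\mathbf y}(\omega)=\phi_1(\xi)\,r^{-N}\phi_N\big((\mathbf x-\mathbf y)/r\big), \tag{3}$$

where $\phi_k$ is the standard normal density on $\mathbb R^k$. The symbols $\Pr_{\mathbf y}$ and $\mathrm E_{\mathbf y}$ refer to one fresh offspring with this density, all sets being held fixed.

Let $\omega_*=(\mathbf x_*,\xi_*)$ be the offspring of rank $\mu+1$, and define

$$S:=\{\mathbf x:f(\mathbf x)<f(\mathbf x_*)\},\qquad u:=\Pr\nolimits_{\mathbf y}(\mathbf x\in S).$$

Three standard facts on order statistics are used.

- The density of $\omega_*$ is $\lambda\binom{\lambda-1}{\mu}u^\mu(1-u)^{\lambda-1-\mu}p_{\mathbf y}\le\lambda p_{\mathbf y}$.
- Given $\omega_*$, the selected offspring, listed in the order of their creation, are i.i.d. with density $p_{\mathbf y}1_S/u$. They are indexed by $m=1,\dots,\mu$.
- The variate $u$ is $\mathrm{Beta}(\mu+1,\lambda-\mu)$ distributed, so that $\mathrm E[1/u]=1/\vartheta\le\lambda$.

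The central quantity is the excess squared length of a selected mutation,

$$X:=\mathrm E_{\mathbf y}\big[|\mathbf z|^2-N\,\big|\,S\big]. \tag{4}$$

The Cauchy–Schwarz inequality gives

$$|X|\le\sqrt{2N/u},\qquad \mathrm E|X|\le\sqrt{2N/\vartheta}. \tag{5}$$

Finally, let $\hat\xi:=\max_{l\le\lambda}|\xi_l|$ and $M:=\mathrm e^{\tau\hat\xi}$. Then

$$\|\hat\xi\|_8\le C\sqrt L,\qquad \|M\|_8\le C. \tag{6}$$

The first bound follows from $\Pr(\hat\xi>t)\le2\lambda\mathrm e^{-t^2/2}$. For the second, Jensen's inequality and (2) give $\mathrm E[M^8]\le(\mathrm E[M^{8/\tau^2}])^{\tau^2}\le(2\lambda)^{\tau^2}\mathrm e^{32}\le\mathrm e^{33}$.

### B. Self-Adaptation Response

**Lemma 1.** *One has $\mathrm E_{\mathbf y}[\xi\,|\,S]=\tau X$. Moreover,*

$$\ln(\sigma'/\sigma)\le\tau^2(X+Z')+\tau W, \tag{7}$$

*with random variates $Z'\ge0$ and $W$ such that $\mathrm E[Z']\le CL$, $\mathrm E[W]=0$, and $\mathrm E[W^2]\le CL/\mu$.*

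*Proof.* Differentiating $\Pr_{\mathbf y}(S\,|\,\xi)=\int_Sr^{-N}\phi_N((\mathbf x-\mathbf y)/r)\,\mathrm d\mathbf x$ with respect to $\xi$ gives the bounded function $\tau\mathrm E_{\mathbf y}[(|\mathbf z|^2-N)1_S\,|\,\xi]$. Gaussian integration by parts in $\xi$ yields the first claim. Next,

$$\ln\frac{\sigma'}\sigma\le\frac1\mu\sum_m(\mathrm e^{\tau\xi_m}-1)\le\frac\tau\mu\sum_m\xi_m+\frac{\tau^2}2M\hat\xi^2.$$

Set $Z':=M\hat\xi^2/2$ and $W:=\frac1\mu\sum_m\xi_m-\tau X$. Given $\omega_*$, $W$ is a mean of $\mu$ centered i.i.d. variates, so $\mathrm E[W]=0$ and $\mathrm E[W^2]\le\mathrm E[\hat\xi^2]/\mu$. Now apply (6). ∎

The identity in Lemma 1 is elementary. It says that self-adaptation responds to the statistic $|\mathbf z|^2-N$, which natural evolution strategies use explicitly [12].

### C. Volume Contraction

The same $X$ limits the contraction of volume. For a fixed Borel set $S$ of positive measure and a constant $\bar u\in(0,1]$, define

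$$u(\mathbf y):=\Pr\nolimits_{\mathbf y}(S),\qquad \mathbf b(\mathbf y):=\mathrm E_{\mathbf y}[r\mathbf z1_S],\qquad T(\mathbf y):=\mathbf y+\mathbf b(\mathbf y)/\bar u. \tag{8}$$

If $u(\mathbf y)=\bar u$, then $T(\mathbf y)$ is the expected position of a selected offspring.

**Lemma 2.** *The map $T$ is continuously differentiable. On the set $\{\mathbf y:u(\mathbf y)\le\bar u\}$ it is injective, and its Jacobian matrix $T'$ is positive definite with*

$$\ln\det T'\ge\frac u{\bar u}\big(X-2\ln(1/u)\big). \tag{9}$$

*Proof.* Take two distinct points $\mathbf y_1,\mathbf y_2$ of this set. After translating the points and $S$, one has $\mathbf y_1=-\mathbf y_2=\mathbf h/2$. Let $p_i$ be the density of $\mathcal N(\mathbf y_i,r^2\mathbf I)$ and $u_i:=u(\mathbf y_i)$. Then $\bar uT(\mathbf y_i)=(\bar u-u_i)\mathbf y_i+\mathrm E_r\int_S\mathbf x\,p_i\,\mathrm d\mathbf x$. Hence

$$\bar u\,\langle T(\mathbf y_1)-T(\mathbf y_2),\mathbf h\rangle=(2\bar u-u_1-u_2)\frac{|\mathbf h|^2}2+\mathrm E_r\int_S\langle\mathbf x,\mathbf h\rangle(p_1-p_2)\,\mathrm d\mathbf x.$$

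The first term is nonnegative. The second is positive, because $\langle\mathbf x,\mathbf h\rangle=r^2\ln(p_1/p_2)$. This proves injectivity.

Differentiating under the integral gives the continuous derivative

$$\mathbf b'(\mathbf y)=\mathrm E_{\mathbf y}[(\mathbf z\mathbf z^{\mathsf T}-\mathbf I)1_S]. \tag{10}$$

Thus $T'=(1-u/\bar u)\mathbf I+(u/\bar u)\boldsymbol\Sigma$ with the positive definite matrix $\boldsymbol\Sigma:=\mathrm E_{\mathbf y}[\mathbf z\mathbf z^{\mathsf T}|S]$. Concavity gives $\ln\det T'\ge(u/\bar u)\ln\det\boldsymbol\Sigma$.

Given $S$, the density of $\mathbf z$ is at most $\phi_N/u$. Its differential entropy is therefore at least $\frac N2\ln(2\pi)+\frac12\operatorname{tr}\boldsymbol\Sigma+\ln u$. By the maximum entropy property of the normal distribution, the entropy is at most $\frac N2\ln(2\pi)+\frac N2+\frac12\ln\det\boldsymbol\Sigma$. Since $\operatorname{tr}\boldsymbol\Sigma-N=X$, (9) follows. ∎

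## IV. DYNAMICS AND VOLUME LAW

In a real generation, $S$ is random and depends on $\mathbf y$, and $(\mathbf y',\sigma')$ fluctuates. Appendix A shows that these effects together cost only $O(L)$ in the logarithm of the volume. The result is as follows.

**Proposition 1.** *There are a probability measure $Q$ on $(0,\infty)$ and a function $Z\ge0$ of the state and the offspring, with $\mathrm E[Z\,|\,\mathbf y,\sigma]\le CL$, such that for all $\sigma>0$ and all Borel functions $F\ge0$*

$$\int\mathrm E\big[\mathrm e^{X-Z}F(\mathbf y',\sigma')\,\big|\,\mathbf y,\sigma\big]\,\mathrm d\mathbf y\le\iint F(\mathbf y,\sigma\rho)\,\mathrm d\mathbf y\,Q(\mathrm d\rho). \tag{11}$$

The use of an exponential weight that compares forward and backward transitions is borrowed from the fluctuation relations of statistical physics [13], [14]. Iterating (11) and eliminating $X$ by means of (7) gives the main result. Here $[t]^+:=\max(t,0)$.

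**Theorem 1 (volume law).** *Assume (2). Let $U$ and $B$ be Borel sets of finite positive volume, let $\mathbf y^{(0)}$ be uniform on $U$, and let $G\ge1$. Define*

$$\Xi:=\max_{0\le g\le G:\ \mathbf y^{(g)}\in B}\Big[\ln\frac{\operatorname{vol}U}{\operatorname{vol}B}+\frac1{\tau^2}\ln\frac{\sigma^{(g)}}{\sigma^{(0)}}\Big]^+,$$

*with $\Xi:=0$ if $B$ is not visited. Then*

$$\mathrm E[\Xi]\le C\Big(GL+\frac1{\mu\tau^2}\Big). \tag{12}$$

*Proof.* Let $X_h,Z_h,Z_h',W_h$ belong to the transition $h\to h+1$, and set $D_g:=\sum_{h<g}(X_h-Z_h)$. Let $Q_g$ be the law of $\sigma^{(0)}\rho_1\cdots\rho_g$ with independent $\rho_i\sim Q$. Then, for all $F\ge0$,

$$\int\mathrm E\big[\mathrm e^{D_g}F(\mathbf y^{(g)},\sigma^{(g)})\,\big|\,\mathbf y^{(0)}=\mathbf y\big]\,\mathrm d\mathbf y\le\iint F(\mathbf y,\sigma)\,\mathrm d\mathbf y\,Q_g(\mathrm d\sigma).$$

For $g=0$ this is an equality. To pass from $g$ to $g+1$, one applies it to the function $\mathrm E[\mathrm e^{X-Z}F(\mathbf y',\sigma')\,|\,\mathbf y,\sigma]$ and then uses (11).

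The choice $F=1_B(\mathbf y)$ gives $\mathrm E[\mathrm e^{D_g}1_B(\mathbf y^{(g)})]\le\operatorname{vol}B/\operatorname{vol}U$. By Jensen's inequality,

$$Y:=\ln\Big(1+\frac{\operatorname{vol}U}{\operatorname{vol}B}\sum_{g=0}^G\mathrm e^{D_g}1_B(\mathbf y^{(g)})\Big)$$

satisfies $\mathrm E[Y]\le\ln(G+2)$. Whenever $g\le G$ and $\mathbf y^{(g)}\in B$, one has

$$\ln\frac{\operatorname{vol}U}{\operatorname{vol}B}+\sum_{h<g}X_h\le Y+\sum_{h<G}Z_h. \tag{13}$$

Summing (7) over $h<g$ and inserting the result into (13) yields

$$\Xi\le Y+\sum_{h<G}(Z_h+Z_h')+\frac1\tau\max_{g\le G}\Big|\sum_{h<g}W_h\Big|.$$

The $W_h$ are martingale differences. By Doob's inequality, the last term has expectation at most $C\sqrt{GL/(\mu\tau^2)}\le C(GL+1/(\mu\tau^2))$. ∎

For balls $U$ and $B$ of radii $R_0$ and $\varepsilon$, the theorem says that every visit to $B$ within $G$ generations satisfies

$$\frac{\sigma^{(g)}}{\sigma^{(0)}}\le\Big(\frac\varepsilon{R_0}\Big)^{N\tau^2}\mathrm e^{\tau^2\Xi}. \tag{14}$$

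If $N\tau^2$ is fixed, $\mu\to\infty$, and $G=o(N/L)$, the last factor tends to one in probability. Thus $N\tau^2$ is the exponent which converts a fast gain in distance into a loss of mutation strength, whatever the function is.

## V. RUNTIME AND CRITICAL LEARNING PARAMETER

### A. Lower Bounds

Fix any target $\hat{\mathbf y}$, for example the global minimizer. Let $G_\varepsilon$ be the first generation with $|\mathbf y^{(g)}-\hat{\mathbf y}|\le\varepsilon$.

**Theorem 2.** *Assume (2). Let $\mathbf y^{(0)}$ be uniform on a Borel set with the volume of a ball of radius $R_0$. Let $\ell:=\ln(R_0/\varepsilon)\ge1$ and $G\ge1$. Then*

$$\Pr(G_\varepsilon\le G)\le C\,\frac{G(\sqrt{N/\vartheta}+L)}{N\ell}. \tag{15}$$

*If in addition $\delta:=1-1/(N\tau^2)>0$ and $\sigma^{(0)}\le NR_0$, then*

$$\Pr(G_\varepsilon\le G)\le C\,\frac{GL+N\ln(N\ell)}{\delta N\ell}. \tag{16}$$

*Proof.* Let $B$ be the ball of radius $\varepsilon$ around $\hat{\mathbf y}$. On the event $G_\varepsilon\le G$, (13) gives $N\ell\le Y+\sum_{h<G}(Z_h+|X_h|)$. Markov's inequality and (5) yield (15).

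For (16) one may assume $G\le N\ell$, since the bound is trivial otherwise. Now let $B$ have radius $2\varepsilon$. Let $\zeta$ be the maximum of $1$ and all $|\mathbf z_l|$ drawn in the first $G$ generations. It is claimed that on the event $G_\varepsilon\le G$ there is a $g\le G$ with

$$\mathbf y^{(g)}\in B,\qquad \frac{\sigma^{(g)}}{\sigma^{(0)}}\ge\frac{\mathrm e^{-\ell}}{GN\zeta}. \tag{17}$$

If $\mathbf y^{(0)}\in B$, take $g=0$. Otherwise, consider the last generation before $G_\varepsilon$ in which the parent lies outside $B$. From there until $G_\varepsilon$, the parent covers a distance of at least $\varepsilon$ in at most $G$ steps, all of which end in $B$. One of these steps satisfies $\varepsilon/G\le|\mathbf y^{(g)}-\mathbf y^{(g-1)}|\le\sigma^{(g)}\zeta$, where the second inequality follows from Step 4 of Algorithm 1. This proves (17).

Since $\tau^{-2}=(1-\delta)N$, (17) implies $\Xi\ge\delta N\ell-N\ln(2GN\zeta)$. Therefore

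$$\delta N\ell\,\Pr(G_\varepsilon\le G)\le\mathrm E[\Xi]+N\,\mathrm E[\ln(2GN\zeta)].$$

From $\mathrm E[\mathrm e^{|\mathbf z|^2/4}]=2^{N/2}$ and $\ln\lambda\le\tau^{-2}\le N$ one obtains $\mathrm E[\zeta^2]\le1+4\ln(\lambda G2^{N/2})\le CN\ell$. The last term above is thus at most $CN\ln(N\ell)$. Inserting (12) completes the proof. ∎

### B. Sharpness on the Rastrigin Function

Below $N\tau^2=1$, the order given by (15) is attained.

**Theorem 3.** *Let $f$ be the Rastrigin function, and fix $A\ge0$, $\alpha>0$, and $\vartheta,c_0\in(0,1)$. There are constants $a,K>0$, depending only on these, with the following property. Suppose that $N\ge K$, $\mu\ge N^7$, $|\mathbf y^{(0)}|\le R_0$, $\sigma^{(0)}=NR_0$, and*

$$c_0\le N\tau^2\le1-K/\sqrt N.$$

*Then, for every $G\ge1$, with probability at least $1-KG/N^2$,*

$$|\mathbf y^{(g)}|\le R_0\,\mathrm e^{-ag/\sqrt N}\qquad\text{for all }g\le G. \tag{18}$$

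The proof is given in Appendix B. The theorem serves to locate the threshold, and the exponent $7$ has not been optimized. Together with Theorem 2 it gives the following.

**Corollary.** *On the Rastrigin function, fix $A$, $\alpha$, $\vartheta$, and $c=N\tau^2>0$. Let $N\to\infty$ with $N^7\le\mu\le N^{O(1)}$, $\ell/\ln N\to\infty$, and $\ell\le N$. Let $\mathbf y^{(0)}$ be uniform in the ball of radius $R_0$ around $\hat{\mathbf y}=\mathbf 0$, and let $\sigma^{(0)}=NR_0$. Then, with any prescribed probability below one,*

$$G_\varepsilon=\Theta(\sqrt N\,\ell)\quad\text{if }c<1,\qquad G_\varepsilon=\Omega\Big(\frac{N\ell}{\ln N}\Big)\quad\text{if }c>1. \tag{19}$$

The transition is narrow. For $\ell=N$, the runtime is $O(\sqrt N\ell)$ up to $N\tau^2=1-K/\sqrt N$. By (16), it is of larger order as soon as $N\tau^2-1\gg\ln N/\sqrt N$.

## VI. CONCLUSION AND OUTLOOK

A volume law was derived for the $(\mu/\mu_I,\lambda)$-$\sigma$SA-ES under assumption (2), for uniformly random starts and all functions with level sets of measure zero. It explains why the characteristic learning parameter of [4] should not pass $1/\sqrt N$. Below this value, a large population can contract the distance by a constant factor every $O(\sqrt N)$ generations, even on the Rastrigin function. Above it, no such function allows a polynomial population to sustain that rate.

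Several questions remain. It is not known whether the factor $\ln(N\lambda)$ in (12) is necessary. The lower bound shows that the ES is slow for $N\tau^2>1$, but not that it is trapped in a local minimum. The constants were not evaluated, so the results do not determine the best $\tau$ at moderate $N$. Finally, cumulative step-size adaptation does not obey Lemma 1, and it is open whether it has a volume law of its own.

## REFERENCES

[1] N. Hansen and S. Kern, "Evaluating the CMA Evolution Strategy on Multimodal Test Functions," in *PPSN VIII*, 2004, pp. 282–291.

[2] H.-G. Beyer, *The Theory of Evolution Strategies*. Springer, 2001.

[3] S. Meyer-Nieberg, "Self-Adaptation in Evolution Strategies," Ph.D. dissertation, University of Dortmund, 2007.

[4] A. Omeradzic and H.-G. Beyer, "Self-Adaptation of Multi-Recombinant Evolution Strategies on the Highly Multimodal Rastrigin Function," *IEEE Transactions on Evolutionary Computation*, 2024.

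[5] A. Omeradzic and H.-G. Beyer, "Mutation Strength Adaptation of the $(\mu/\mu_I,\lambda)$-ES for Large Population Sizes on the Sphere Function," arXiv:2408.09761, 2024.

[6] A. Auger, "Convergence Results for the $(1,\lambda)$-SA-ES Using the Theory of $\varphi$-Irreducible Markov Chains," *Theoretical Computer Science*, vol. 334, 2005.

[7] C. Touré, A. Auger, and N. Hansen, "Global Linear Convergence of Evolution Strategies with Recombination on Scaling-Invariant Functions," arXiv:2107.08847, 2021.

[8] A. Gissler, "Linear Convergence of Evolution Strategies to Local Minima by Coupling with Quadratic Models," arXiv:2611.32263, 2026.

[9] F. Teytaud and O. Teytaud, "Log($\lambda$) Modifications for Optimal Parallelism," in *PPSN XI*, 2010.

[10] O. Teytaud and S. Gelly, "General Lower Bounds for Evolutionary Algorithms," in *PPSN IX*, 2006.

[11] H. Fournier and O. Teytaud, "Lower Bounds for Comparison Based Evolution Strategies Using VC-Dimension and Sign Patterns," *Algorithmica*, vol. 59, 2011.

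[12] T. Glasmachers, T. Schaul, Y. Sun, D. Wierstra, and J. Schmidhuber, "Exponential Natural Evolution Strategies," in *GECCO*, 2010.

[13] C. Jarzynski, "Nonequilibrium Equality for Free Energy Differences," *Physical Review Letters*, vol. 78, 1997.

[14] G. E. Crooks, "Entropy Production Fluctuation Theorem and the Nonequilibrium Work Relation for Free Energy Differences," *Physical Review E*, vol. 60, 1999.

[15] A. Dembo, T. M. Cover, and J. A. Thomas, "Information Theoretic Inequalities," *IEEE Transactions on Information Theory*, vol. 37, 1991.

## APPENDIX A: ONE-GENERATION VOLUME INEQUALITY

Proposition 1 is proven here. Both sides of (11) scale in the same way, so let $\sigma=1$. Write $\mathrm{KL}$ for the Kullback–Leibler divergence and $\gamma:=\mathcal N(\mathbf 0,\mathbf I)$. For a random vector $\mathbf Y$ with mean $\mathbf a$,

$$\mathrm{KL}(\mathbf Y\|\gamma)=\mathrm{KL}(\mathbf Y-\mathbf a\|\gamma)+|\mathbf a|^2/2. \tag{A.1}$$

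The entropy power inequality is used in Lieb's form [15]. For independent centered random vectors $\mathbf Y_m$ with densities and finite second moments, and for $\sum_m\beta_m^2=1$, it states

$$\mathrm{KL}\Big(\sum_m\beta_m\mathbf Y_m\Big\|\gamma\Big)\le\sum_m\beta_m^2\,\mathrm{KL}(\mathbf Y_m\|\gamma). \tag{A.2}$$

### A. Rounding and Mean Step

Let $n:=N\lambda^2$. For integers $i\ge0$ set $u_i:=\mathrm e^{-i/n}$ and $w_i:=(1-\mathrm e^{-1/n})u_i$, so that $\sum_iw_i=1$. The variate $u$ is rounded up to $\bar u:=u_j$, where $j:=\lfloor n\ln(1/u)\rfloor$. Then $w_j\ge u/(2n)$ and

$$0\le1-u/\bar u\le1/n,\qquad \mathrm E[\ln(1/u)]\le L,\qquad \mathrm E[\ln(\lambda/w_j)]\le CL. \tag{A.3}$$

With the notation (8), let $\mathbf v:=\mathbf b(\mathbf y)/u$, $\mathbf d:=\mathbf b(\mathbf y)/\bar u$, and $\mathbf t:=T(\mathbf y)=\mathbf y+\mathbf d$. These are functions of $(\mathbf y,\omega_*)$.

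Given $\omega_*$ and the selected strengths $r_1,\dots,r_\mu$, the selected $\mathbf z_m$ are independent. Each has the law $\gamma$ conditioned on the set $(S-\mathbf y)/r_m$. Let $\mathrm e^{-k_m}$ be the $\gamma$-measure of this set, and let $\mathbf a_m$ be the conditional mean of $\mathbf z_m$. The conditional law has divergence $k_m$ from $\gamma$, so (A.1) gives

$$\mathrm{KL}(\mathbf z_m-\mathbf a_m\|\gamma)\le k_m,\qquad|\mathbf a_m|^2\le2k_m. \tag{A.4}$$

Given $\omega_*$, the density of $\xi_m$ is $\phi_1\mathrm e^{-k_m}/u$. Hence $\mathrm E[\mathrm e^{k_m}]=\mathrm E[1/u]=\lambda/\mu$. For $\hat k:=\max_mk_m$ it follows that $\mathrm E[\mathrm e^{\hat k}]\le\lambda$, and therefore $\|\hat k\|_4\le CL$. Since $\mathbf v=\mathrm E[r_1\mathbf a_1|\omega_*]$, Jensen's inequality and (6) yield

$$\|\mathbf d\|_4\le\|\mathbf v\|_4\le\|r_1\mathbf a_1\|_4\le\big\|M(2\hat k)^{1/2}\big\|_4\le C\sqrt L. \tag{A.5}$$

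### B. Transport of Volume

Define

$$\Lambda:=\frac{w_j}\lambda\,\det T'(\mathbf y)\,\frac{p_{\mathbf t}(\omega_*)}{p_{\mathbf y}(\omega_*)},\qquad Z_1:=[X-\ln\Lambda]^+.$$

Then $\mathrm e^{X-Z_1}\le\Lambda$. A fixed value of $\omega_*$ determines $S$, independently of $\mathbf y$. Let $T_i$ be the map (8) for this $S$ and $\bar u=u_i$. By Lemma 2 it is injective on $\{\mathbf y:j=i\}$. The density of $\omega_*$ is at most $\lambda p_{\mathbf y}$. For every Borel function $F_1\ge0$, a change of variables therefore gives

$$\begin{aligned}
\int\mathrm E\big[\mathrm e^{X-Z_1}F_1(\mathbf t)\,\big|\,\mathbf y\big]\,\mathrm d\mathbf y
&\le\int\sum_iw_i\int_{\{j=i\}}p_{T_i(\mathbf y)}(\omega_*)F_1(T_i(\mathbf y))\det T_i'(\mathbf y)\,\mathrm d\mathbf y\,\mathrm d\omega_*\\
&\le\iint p_{\mathbf t}(\omega_*)F_1(\mathbf t)\,\mathrm d\mathbf t\,\mathrm d\omega_*=\int F_1(\mathbf t)\,\mathrm d\mathbf t.
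\end{aligned}\tag{A.6}$$

Next it is shown that $\mathrm E[Z_1]\le CL$ for every $\mathbf y$. By (9) and (A.3),

$$Z_1\le\ln\frac\lambda{w_j}+\frac{|X|}n+2\ln\frac1u+\Big[\ln\frac{p_{\mathbf y}(\omega_*)}{p_{\mathbf t}(\omega_*)}\Big]^+.$$

The first three terms have expectation at most $CL$ by (A.3) and (5). Writing $\mathbf x_*=\mathbf y+r_*\mathbf z_*$, one obtains from (3)

$$\ln\frac{p_{\mathbf y}(\omega_*)}{p_{\mathbf t}(\omega_*)}=\frac{|\mathbf d|^2}{2r_*^2}-\frac{\langle\mathbf d,\mathbf z_*\rangle}{r_*}. \tag{A.7}$$

The vector $\mathbf d$ depends on $\mathbf z_*$, so it is compared with a deterministic family. The distribution of $f(\mathbf x)$ is continuous. Hence there are sublevel sets $S_i$ with $\Pr_{\mathbf y}(S_i)=u_i$, where $S_0=\mathbb R^N$. Let $\mathbf d_i:=\mathrm E_{\mathbf y}[r\mathbf z1_{S_i}]/u_i$, and choose unit vectors $\mathbf n_i$ with $\mathbf d_i=|\mathbf d_i|\mathbf n_i$. They do not depend on the offspring.

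Up to a null set, $S\subset S_j$, and $\Pr_{\mathbf y}(S_j\setminus S)\le\bar u/n$. For every unit vector $\mathbf n$, a fresh offspring has $\|r\langle\mathbf n,\mathbf z\rangle\|_2=\mathrm e^{\tau^2}\le3$. The Cauchy–Schwarz inequality thus gives $|\mathbf d-\mathbf d_j|\le\kappa:=3/\sqrt{nu}$. It follows that $|\langle\mathbf d,\mathbf z_*\rangle|\le|\mathbf d|\,|\langle\mathbf n_j,\mathbf z_*\rangle|+2\kappa|\mathbf z_*|$, so (A.7) is at most

$$M^2|\mathbf d|^2+\tfrac12\langle\mathbf n_j,\mathbf z_*\rangle^2+2M\kappa|\mathbf z_*|.$$

The first term has expectation at most $CL$ by (6) and (A.5). Since $|\mathbf z_*|^2\le\sum_l|\mathbf z_l|^2$, the third has expectation at most

$$2\|M\|_4\|\kappa\|_2\|\mathbf z_*\|_4\le C\sqrt{\lambda/n}\sqrt{N\lambda}=C.$$

For the second term, note that

$$\frac{w_j}\lambda\mathrm e^{\langle\mathbf n_j,\mathbf z_*\rangle^2/4}\le\sum_{i\ge0}\sum_{l=1}^\lambda\frac{w_i}\lambda\mathrm e^{\langle\mathbf n_i,\mathbf z_l\rangle^2/4}.$$

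The right side has expectation $\sqrt2$. Taking logarithms and applying Jensen's inequality gives $\mathrm E[\langle\mathbf n_j,\mathbf z_*\rangle^2]\le4\,\mathrm E[\ln(\lambda/w_j)]+2\le CL$. Hence $\mathrm E[Z_1]\le CL$.

### C. Fluctuations

Let $\boldsymbol\eta:=\mathbf y'-\mathbf t$ and $\rho:=\sigma'=\frac1\mu\sum_mr_m$. Let $P$ be the law of $(\boldsymbol\eta,\rho)$ given $(\mathbf y,\omega_*)$. It is compared with a fixed product law $\Gamma\otimes Q$:

- $Q$ has a density proportional to $\mathrm e^{-|\rho-1|/\tau}$ on $(0,\infty)$. This density is at least $\mathrm e^{-|\rho-1|/\tau}/(2\tau)$.
- $\Gamma$ is the mixture of the laws $\mathcal N(\mathbf 0,\mathrm e^{i/n}\mathbf I/\mu)$, $i\in\mathbb Z$, with weights proportional to $\mathrm e^{-|i|/n}$. These weights are at least $\mathrm e^{-|i|/n}/(4n)$.

The chain rule and the convexity of the divergence give

$$\mathrm E[\mathrm{KL}(P\|\Gamma\otimes Q)]\le\mathrm E[\mathrm{KL}(P_\rho\|Q)]+\mathrm E[\mathrm{KL}(P_\eta\|\Gamma)]. \tag{A.8}$$

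Here $P_\rho$ is the law of $\rho$ given $\omega_*$, and $P_\eta$ is the law of $\boldsymbol\eta$ given $\omega_*,r_1,\dots,r_\mu$.

The log-normal density is at most $\mathrm e^{\tau^2/2}/(\sqrt{2\pi}\tau)\le1/\tau$. Given $\omega_*$, the density of $r_1$ is thus at most $1/(\tau u)$, and that of $\rho$ is at most $\mu/(\tau u)$. Since $|\rho-1|\le\tau M\hat\xi$,

$$\mathrm E[\mathrm{KL}(P_\rho\|Q)]\le\mathrm E[\ln(2\mu/u)]+\mathrm E[M\hat\xi]\le CL. \tag{A.9}$$

Let $V:=\frac1\mu\sum_mr_m^2\in[M^{-2},M^2]$ and $i:=\lceil n\ln V\rceil$. Keeping only component $i$ shows that the density of $\Gamma$ is at least $\mathrm e^{-|i|/n-N/(2n)}/(4n)$ times the density of $\mathcal N(\mathbf 0,V\mathbf I/\mu)$. Therefore

$$\mathrm{KL}(P_\eta\|\Gamma)\le\mathrm{KL}\big(P_\eta\|\mathcal N(\mathbf 0,V\mathbf I/\mu)\big)+\ln(4n)+2\ln M+2. \tag{A.10}$$

With $\beta_m:=r_m/\sqrt{\mu V}$ one has $\sum_m\beta_m^2=1$ and

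$$\sqrt{\mu/V}\,\boldsymbol\eta=\sum_m\beta_m(\mathbf z_m-\mathbf a_m)+\frac{\mathbf s+\mu(\mathbf v-\mathbf d)}{\sqrt{\mu V}},\qquad \mathbf s:=\sum_m(r_m\mathbf a_m-\mathbf v).$$

By (A.1), (A.2), and (A.4), the divergence on the right of (A.10) is at most

$$\hat k+M^2\big(|\mathbf s|^2/\mu+\mu|\mathbf v-\mathbf d|^2\big). \tag{A.11}$$

Given $\omega_*$, the summands of $\mathbf s$ are centered and i.i.d. Expanding the fourth power gives $\mathrm E|\mathbf s|^4\le3\mu^2\,\mathrm E|r_1\mathbf a_1-\mathbf v|^4\le C\mu^2L^2$. Moreover, $\mu|\mathbf v-\mathbf d|^2\le\mu|\mathbf v|^2/n^2\le|\mathbf v|^2$. By (6) and (A.5), the expectation of (A.11) is at most $CL$. Hence (A.8) is at most $CL$.

Let $q$ be the density of $P$ with respect to $\Gamma\otimes Q$, chosen jointly measurable in the state and $\omega_*$. Set $Z_2:=[\ln q(\boldsymbol\eta,\rho)]^+$. Since $q\ln(1/q)\le1$, one has

$$\mathrm E[Z_2]\le\mathrm E[\mathrm{KL}(P\|\Gamma\otimes Q)]+1\le CL.$$

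Since $q\,\mathrm e^{-Z_2}\le1$, one also has

$$\mathrm E\big[\mathrm e^{-Z_2}F(\mathbf y',\sigma')\,\big|\,\mathbf y,\omega_*\big]\le\iint F(\mathbf t+\boldsymbol\eta,\rho)\,\Gamma(\mathrm d\boldsymbol\eta)\,Q(\mathrm d\rho)=:F_1(\mathbf t).$$

By translation invariance, $\int F_1(\mathbf t)\,\mathrm d\mathbf t$ equals the right side of (11). Thus (A.6) proves Proposition 1 with $Z:=Z_1+Z_2$. ∎

## APPENDIX B: CONVERGENCE ON THE RASTRIGIN FUNCTION

Theorem 3 is proven here. Let $c:=N\tau^2\in[c_0,1]$ and $J:=[\vartheta/2,(1+\vartheta)/2]$. The constants in $O(\cdot)$ depend only on $A,\alpha,\vartheta,c_0$.

### A. Selection Favors Short Mutations

It is claimed that there is an $a_1>0$ such that, for all large $N$,

$$X\le-a_1\sqrt N\qquad\text{whenever }\sigma>0,\ |\mathbf y|\le\sigma/N,\ u\in J. \tag{B.1}$$

By Lemma 1, $X=\mathrm E_{\mathbf y}[\xi1_S]/(\tau u)$. It therefore suffices to show $\mathrm E_{\mathbf y}[\xi1_S]\le-a_1$.

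Suppose that no such $a_1$ exists. Then there is a sequence of admissible parameters with $N\to\infty$ and $\liminf\mathrm E_{\mathbf y}[\xi1_S]\ge0$. Along a subsequence, $c\to c_\infty>0$, $u\to u_\infty\in J$, and $\sigma\to s\in[0,\infty]$. The offspring laws for the parents $\mathbf y$ and $\mathbf 0$ have total variation distance $O(1/N)$. Replacing $\mathbf y$ by $\mathbf 0$ thus changes $u$ and $\mathrm E_{\mathbf y}[\xi1_S]$ only by $o(1)$.

For $\mathbf y=\mathbf 0$ one has

$$\frac{f(\mathbf x)}{\sigma^2}=r^2\sum_{i=1}^Nh_{\sigma r}(z_i),\qquad h_t(z):=z^2+\frac{A(1-\cos(\alpha tz))}{t^2}.$$

The function $h_t(z)$ extends continuously to $t\in[0,\infty]$, with $h_0(z)=(1+A\alpha^2/2)z^2$, $h_\infty(z)=z^2$, and $0\le h_t\le h_0$. For standard normal $z$, its variance $\nu(t)$ is therefore positive and continuous on $[0,\infty]$, and its third moment is uniformly bounded.

The mean of $f(\mathbf x)$ given $\xi$ is $NH(\sigma r)$, where $H(t):=t^2+A(1-\mathrm e^{-\alpha^2t^2/2})$. One has $H'(t)=t\chi(t)$ with $\chi(t):=2+A\alpha^2\mathrm e^{-\alpha^2t^2/2}$, which is continuous on $[0,\infty]$ and at least $2$. For fixed $\xi$,

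$$\sqrt N\,\frac{H(\sigma r)-H(\sigma)}{\sigma^2}=\sqrt N\int_1^rt\,\chi(\sigma t)\,\mathrm dt\ \longrightarrow\ \sqrt{c_\infty}\,\chi(s)\,\xi.$$

Lyapunov's central limit theorem, applied for fixed $\xi$, now gives the convergence in distribution

$$\Big(\xi,\ \frac{f(\mathbf x)-NH(\sigma)}{\sigma^2\sqrt N}\Big)\longrightarrow\Big(\xi,\ \sqrt{c_\infty}\,\chi(s)\,\xi+\sqrt{\nu(s)}\,\xi'\Big),$$

where $\xi'$ is an independent standard normal variate. The limit is a nondegenerate normal pair with a correlation $\varrho>0$. The normalized thresholds defining $S$ converge to the $u_\infty$-quantile of its second component. With the standard normal distribution function $\Phi$, one obtains

$$\mathrm E_{\mathbf 0}[\xi1_S]\to-\varrho\,\phi_1(\Phi^{-1}(u_\infty))<0.$$

This contradiction proves (B.1).

### B. One Generation and Induction

Rescale to $\sigma=1$ and assume $|\mathbf y|\le1/N$. By Chebyshev's inequality, $u\in J$ except with probability $O(1/\mu)$. Condition on an $\omega_*$ with $u\in J$.

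The set $S$ is invariant under permutations and sign changes of the coordinates. Hence $\mathbf b(\mathbf 0)=\mathbf 0$ and $\mathbf b'(\mathbf 0)=\theta\mathbf I$ for a scalar $\theta$. Differentiating (10) along unit directions gives the expectation of $r^{-1}1_S$ times a Hermite polynomial of degree three in $\mathbf z$. Such expectations are bounded by an absolute constant. Thus $\mathbf b'$ is $C$-Lipschitz in the operator norm, and

$$\mathbf b(\mathbf y)=\theta\mathbf y+O(|\mathbf y|^2),\qquad \frac{uX}N=\frac{\operatorname{tr}\mathbf b'(\mathbf y)}N=\theta+O(|\mathbf y|).$$

The expected step is therefore $\mathbf b(\mathbf y)/u=(X/N)\mathbf y+O(N^{-2})$. By Lemma 1, the expected new mutation strength is

$$\mathrm E_{\mathbf y}[r|S]=1+\tau^2X+O(\tau^2)=1+cX/N+O(1/N).$$

The total variance of $\mathbf y'$ is $O(N/\mu)$, and the variance of $\sigma'$ is $O(1/(N\mu))$. Since $\mu\ge N^7$, they deviate from their means by at most $N^{-2}$ and $N^{-1}$, respectively, except with probability $O(N^{-2})$. By (5), $1+X/N>0$ for large $N$. Outside the exceptional events one obtains

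$$N|\mathbf y'|\le1+\frac XN+O\Big(\frac1N\Big),\qquad \sigma'=1+\frac{cX}N+O\Big(\frac1N\Big). \tag{B.2}$$

By (B.1) and $1-c\ge K/\sqrt N$, one has $(1-c)X/N\le-Ka_1/N$. For sufficiently large $K$ and $N\ge K$, (B.2) therefore gives

$$|\mathbf y'|\le\sigma'/N,\qquad \sigma'\le\mathrm e^{-a/\sqrt N},\qquad a:=c_0a_1/2.$$

The condition $|\mathbf y|\le\sigma/N$ holds initially. In each generation, except with probability $O(N^{-2})$, it is preserved and $\sigma$ is multiplied by at most $\mathrm e^{-a/\sqrt N}$. A union bound over $G$ generations proves (18). ∎
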